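# The Critical Horizon of Nonlocal Operator Regression for Disordered Metamaterials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what nonlocal operator regression (NOR) learns from noise-free scalar waves in a random medium. The medium fills $\mathbb R^p$ and has nondegenerate short-range disorder at scale $\varepsilon\to0$, with a cubic-symmetric law if $p\ge2$. The horizon is $\delta\asymp\varepsilon^\beta$, where $\max(0,1-2/p)<\beta<1$. The kernel ranges over all grid kernels with $\varepsilon\lesssim\Delta x\ll\delta$ if $p=1$, and over a fixed space of smooth zero-mass kernels if $p\ge2$. We prove that unregularized least squares recovers the effective modulus if and only if $\delta\gg\varepsilon^{p/(p+2)}$. Below this horizon, the learnt modulus tends to zero. The limiting kernel is an explicit smoothing filter whose shape, outside a discrete set of exponents, does not depend on the material. In one dimension the learnt model is unstable with probability tending to one, even if the exact wave speed is imposed. For bars of independent grains with smoothly distributed moduli, sampled at the grain boundaries, the same threshold limits the force fit of every reflection-symmetric nonlinear model. A weak loss over bounded stable kernels restores consistency at every vanishing horizon.

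## 1 Introduction

A *nonlocal surrogate* replaces a heterogeneous material by a homogeneous one whose points interact up to a distance $\delta$, the horizon. NOR [2, 3] identifies the interaction kernel by applying the candidate operator to high-fidelity displacements and fitting the result to the internal forces. MetaNOR, due to Zhang, You and Yu [1], shares kernel features among several microstructures. One of its two applications is a bar with randomly sized layers.

The error analysis in [1] assumes that the data obey a nonlocal model up to noise that is independent of the regressors. Later theory for kernel learning has the same structure [5, 6]. In a disordered material, however, the fluctuations sit in the displacement, and the regressors are built from the displacement. These analyses therefore leave a basic question open: *when NOR is trained on the true response of a disordered material, which kernel does it return, and does that kernel describe the material?*

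We answer this question in the homogenization limit, starting from the heterogeneous wave equation and using a single specimen. The disorder acts on the regression as a hidden Tikhonov penalty of weight proportional to $\varepsilon^p/\delta^{p+2}$. The long waves determine finitely many moments of the kernel, and this penalty determines the rest.

**Main Contributions.** The hypotheses are stated in Section 3.

1. We find the leading asymptotics of the least-squares kernel. The critical horizon for consistency is $\varepsilon^{p/(p+2)}$, and the bias is explicit (Theorem 1).
2. For one-dimensional grid kernels, and for sufficiently rich feature spaces, the learnt model is unstable with or without the constraints of [1]. Away from threshold exponents, meta-training returns asymptotically collinear kernels for all tasks (Theorem 2, Corollaries 3 and 4).
3. For a class of granular bars, the threshold $\varepsilon^{1/3}$ is information-theoretic: it applies to every reflection-symmetric nonlinear force rule (Theorem 5).
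4. A weak loss over stable kernels predicts new loadings to the order of the homogenization error, plus a truncation error (Theorem 6).

## 2 Nonlocal Operator Regression on Disordered Media

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^p\times(0,T))$. A hat denotes the Fourier transform, and $v_\delta=\delta^{-p}v(\cdot/\delta)$. Limits are taken as $\varepsilon\to0$, and $o_P$, $O_P$ refer to convergence and boundedness in probability. The constants $c,C>0$ do not depend on $\varepsilon$. Repeated spatial indices are summed.

### 2.1 Kernels and Their Profiles

For a radial kernel $\gamma$ supported in $\bar B_\delta$,

$$
\int\gamma(z)\,\big(u(x+z)-u(x)\big)\,dz=\Delta(\eta_\delta*u)(x)=:\mathcal L_\eta u(x).
$$

Here $\eta_\delta$ is the Newtonian potential of $\gamma$ minus a point mass $\int\gamma$ at the origin. By Newton's theorem, the *profile* $\eta$ is supported in $\bar B_1$. We use the Hilbert space $\mathcal H$ of radial functions in $H^1_0(B_1)$, extended by zero, with $(\eta,\zeta)_{\mathcal H}=\int\nabla\eta\cdot\nabla\zeta$.

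For $p=1$ one has $\eta_\delta(x)=\int_{|x|}^\delta(z-|x|)\gamma(z)\,dz$ when $|x|\le\delta$. The *grid kernels* of [1] have arbitrary weights at the distances $\Delta x,\dots,d\Delta x=\delta$. Their profiles are exactly the piecewise linear elements of $\mathcal H$ on the mesh of size $1/d$. For $p\ge2$, smooth profiles correspond to smooth kernels with $\int\gamma=0$.

The symbol of $-\mathcal L_\eta$ is $|k|^2\hat\eta(\delta k)$, so the model has no exponentially growing modes exactly when $\hat\eta\ge0$. We then call it *stable*. Define the moments $m_j$ by

$$
\hat\eta(q)=\sum_{j\ge0}m_j(\eta)\,|q|^{2j}.
$$

Each $m_j(\eta)$ is a nonzero constant times $\int|x|^{2j}\eta$. The first, $m_0(\eta)=\int\eta$, is the long-wave modulus of the surrogate.

### 2.2 High-Fidelity Data and the Loss

Let $E$ be a random scalar modulus with $0<E_-\le E\le E_+$. Fix a nonzero loading $g\in C_c^\infty(\mathbb R^p\times(0,T))$. The high-fidelity solution $u$ and the homogenized solution $\bar u$ start from rest and satisfy

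$$
\partial_t^2u-\nabla\cdot\big(E(x/\varepsilon)\nabla u\big)=g,\qquad \partial_t^2\bar u-\bar E\Delta\bar u=g,
$$

where $\bar E$ is the effective modulus. The internal forces are $y=\partial_t^2u-g$ and $\bar y=\bar E\Delta\bar u$. The NOR loss of [1], before quadrature in $(x,t)$, is

$$
\mathcal J(\eta)=\|\mathcal L_\eta u-y\|^2. \tag{1}
$$

For finitely many loadings, on the same or on different specimens, the squared norms below are summed over the loadings. The proofs do not change.

## 3 The Learnt Kernel

### 3.1 Asymptotics and the Critical Horizon

**Assumption 1 (Disorder).** The field $E$ is stationary.

- If $p=1$, put $\bar E=1/\mathbb E[1/E]$ and $\xi=\bar E/E-1$. For each $r\ge2$, the joint cumulant of $\xi(0),\xi(x_2),\dots,\xi(x_r)$ is integrable on $\mathbb R^{r-1}$. The spectral density $S(k)=\int\mathbb E[\xi(0)\xi(x)]e^{-ikx}dx$ is positive everywhere. We put $S_0=S(0)$.
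- If $p\ge2$, the field has a finite range of dependence, and its law is invariant under the symmetries of the cube. The fluctuation constant $S_0\ge0$, defined in (B.2), is positive.

Appendix D verifies this assumption for the disordered bar of [1], and for Poisson inclusions in every dimension $p\ge2$.

**Assumption 2 (Horizon).** The ratio $\delta/\varepsilon^\beta$ has a positive finite limit, where $\max(0,1-2/p)<\beta<1$.

Define

$$
\nu^2=\frac{\varepsilon^p}{\delta^{p+2}},\qquad \beta_j=\frac{p}{p+2+4j},\qquad n=\min\{j\ge0:\ \beta>\beta_{j+1}\}.
$$

Then $\delta^{2j}=o(\nu)$ exactly when $\beta>\beta_j$. The exponent $\beta_0$ lies inside the range of Assumption 2 in every dimension.

**Assumption 3 (Trial space).** The trial space $V_\varepsilon$ is of one of two kinds.

- *Grid kernels.* Here $p=1$, $d\to\infty$ and $\Delta x\ge c\varepsilon$. We put $V=\mathcal H$.
- *Fixed features.* Here $V_\varepsilon=V\subset\mathcal H$ is finite-dimensional, and $m_0,\dots,m_n$ are linearly independent on $V$. Its elements have derivatives of bounded variation if $p=1$, and lie in $C_c^\infty(B_1)$ if $p\ge2$.

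Put $\Psi_{-1}=0$. For $j\ge0$, let $\Psi_j$ be the element of $V$ of least $\mathcal H$-norm with $m_0=1$ and $m_1=\dots=m_j=0$. Define

$$
K_j=\min\{\|\eta\|_{\mathcal H}^2:\ \eta\in V,\ m_i(\eta)=0\text{ for }i<j,\ m_j(\eta)=1\}.
$$

These objects depend only on $V$. The data enter through

$$
f_j=(-\Delta)^j\Delta\bar u,\qquad A_j=\operatorname{dist}\big(f_j,\operatorname{span}\{f_i\}_{i<j}\big)^2,\qquad \kappa=S_0\|\nabla\bar u\|^2,
$$

and the length $\ell=\|\nabla\bar u\|/\|\Delta\bar u\|$. Taking Fourier transforms shows that the $f_j$ are linearly independent, so $A_j>0$.

**Theorem 1.** *Under Assumptions 1–3, with probability tending to one, $\mathcal J$ has a unique minimizer $\eta^\circ$ in $V_\varepsilon$. Moreover:*

*(a) One has $\|\eta^\circ-\eta^*\|_{\mathcal H}=o_P(\|\eta^*\|_{\mathcal H})$, where*

$$
\eta^*=\bar E\,\big[(1-\theta)\Psi_{n-1}+\theta\,\Psi_n\big],\qquad
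\theta=\frac{\delta^{4n}A_n}{\delta^{4n}A_n+\kappa K_n\nu^2}. \tag{2}
$$

*(b) The learnt modulus is*

$$
m_0(\eta^\circ)=\frac{\bar E\,(1+o_P(1))}{1+K_0S_0\,\ell^2\,\varepsilon^p/\delta^{p+2}}. \tag{3}
$$

*It converges to $\bar E$ if and only if $\beta<p/(p+2)$.*

*(c) If $\beta>p/(p+2)$, every data-dependent $\eta\in V_\varepsilon$ with $\mathcal J(\eta)\le\mathcal J(0)$ satisfies $m_0(\eta)=O_P(\nu^{-2})$. If $V_\varepsilon$ is replaced by the profiles of any fixed finite-dimensional space of integrable radial kernels on $B_1$, then $m_0(\eta)=O_P(\nu^{-1})$. In both cases the modulus tends to zero.*

**Remark 1.** The proof shows that the minimizer of (1) behaves like that of

$$
\|\mathcal L_\eta\bar u-\bar y\|^2+\kappa\nu^2\|\eta\|_{\mathcal H}^2 .
$$

Both terms grow in proportion to the amount of data, so repeating the experiment on more specimens does not remove the bias. By (c), neither does a nonnegative regularizer that vanishes at zero, nor a restriction to stable kernels. Each time $\beta$ decreases through some $\beta_j$, one more moment becomes identifiable, and the limit changes from $\bar E\Psi_{j-1}$ to $\bar E\Psi_j$.

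### 3.2 Physics-Based Constraints, Stability and Meta-Training

The two constraints imposed in [1] are $m_0(\eta)=\bar E$ and $m_1(\eta)=0$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $m_0,m_1$ independent on $V$. Let $\eta^\circ$ minimize $\mathcal J$ under these two constraints. If $\beta>\beta_2$, then $\eta^\circ\to\bar E\Psi_1$ in $\mathcal H$, in probability. If $\beta\le\beta_2$, then Theorem 1(a) holds with $A_n$ replaced by $\operatorname{dist}(f_n,\operatorname{span}\{f_i\}_{2\le i<n})^2$.*

Thus the constraints correct the modulus, while the hidden penalty still selects the shape. To state the consequence for stability, put

$$
\mathcal P=\operatorname{span}\{(1-|x|^{2j+2})_+:\ 0\le j\le\max(n,1)\}\subset\mathcal H .
$$

**Corollary 3 (Instability).** *There is $\tau_0=\tau_0(n,p)>0$ with the following property. In Theorem 1 or 2, suppose that every unit vector of $\mathcal P$ lies within $\mathcal H$-distance $\tau_0$ of $V$. This is automatic for grid kernels. Then, with probability tending to one, the equation $\partial_t^2v=\mathcal L_{\eta^\circ}v$ has plane waves that grow at an exponential rate of at least*

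$$
c\,\min\{\delta^{-1},(\delta/\varepsilon)^{p/2}\}\to\infty .
$$

Meta-training is a least-squares problem with a rank constraint, and it selects the same shape.

**Corollary 4 (Meta-training).** *Let a fixed number $H$ of tasks satisfy Assumptions 1–3 with common $\varepsilon,\delta,V_\varepsilon$. Their laws and loadings may differ. Let $(\eta_1,\dots,\eta_H)$ minimize $\sum_h\mathcal J_h(\eta_h)$ among families in $V_\varepsilon$ that span at most $M\ge1$ dimensions. If $\beta\notin\{\beta_1,\beta_2,\dots\}$, then $\eta_h/m_0(\eta_h)\to\Psi_n$ in $\mathcal H$, in probability, for every $h$.*

In this regime a shared low-dimensional representation exists, but it is determined by the loss and the trial space.

### 3.3 Nonlinear Models

Let $p=1$, and let $E=e^{-X_j}$ on $[j,j+1)$. The $X_j$ are independent, with common density

$$
\mu(z)=(z-z_-)^2(z_+-z)^2\mu_0(z)\quad\text{on }[z_-,z_+],
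$$

where $\mu_0$ is positive and $C^2$ on this closed interval. Put $\bar E=1/\mathbb E e^{X_0}$. The displacement is observed at $x_j=j\varepsilon$, and $\delta=d\varepsilon$.

The relative displacements within the horizon of $x_i$ carry the same information as the strains $s_j=(u(x_{j+1},t)-u(x_j,t))/\varepsilon$ for $i-d\le j<i+d$. A *rule* is any measurable $\Phi:\mathbb R^{2d}\to\mathbb R$ that changes sign when the order of its arguments is reversed. This condition expresses reflection symmetry, which every radial kernel has. Rules include symmetric state-based peridynamic models and neural operators of any size with total receptive radius $\delta$. The test risk is

$$
\mathcal R(\Phi)=\mathbb E\;\varepsilon\sum_i\int_0^T\big|\Phi(s_{i-d},\dots,s_{i+d-1})-y(x_i,t)\big|^2dt .
$$

**Theorem 5.** *For this bar, under Assumption 2, $\mathcal R(0)\to\|\bar y\|^2$ and*

$$
\inf_\Phi\mathcal R(\Phi)\longrightarrow
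\begin{cases}0,&\beta<1/3,\\ \|\bar y\|^2,&\beta>1/3.\end{cases}
$$

*The rule may depend on $\varepsilon$, on $g$ and on the law of the medium.*

**Remark 2.** Below the critical horizon, no rule asymptotically improves on predicting zero force. The cause is disorder: in a periodic bar, a horizon of one period already gives vanishing risk (Appendix C).

### 3.4 A Consistent Estimator

Theorem 5 concerns the fit to forces. Displacements can still be predicted if the residual is measured weakly:

$$
\mathcal J_{\rm w}(\eta)=\|(1-\Delta)^{-1}(\mathcal L_\eta u-y)\|^2 .
$$

Let $\mathcal K\subset\mathcal H$ be a fixed set of stable profiles that is bounded in $L^1$. Suppose it contains some $\eta^+$ with $m_0=\bar E$ and $m_1=\dots=m_N=0$. One choice, which does not require knowing $\bar E$, is $\{c\,\zeta*\zeta:0\le c\le E_+\}$. Here $\zeta\in C_c^\infty(B_{1/2})$ is radial and $\hat\zeta=1+O(|q|^{2N+2})$.

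**Theorem 6.** *Let Assumption 1 hold, and let $\delta\to0$ at any rate. Put $\rho=\varepsilon^{1/2}$, $\varepsilon|\log\varepsilon|^{1/2}$ or $\varepsilon$ for $p=1$, $p=2$ or $p\ge3$. Suppose that $\eta^{\rm w}\in\mathcal K$ satisfies $\mathcal J_{\rm w}(\eta^{\rm w})\le\mathcal J_{\rm w}(\eta^+)$, as any minimizer does. Then*

$$
m_0(\eta^{\rm w})-\bar E=O_P(\rho+\delta^{2N+2}).
$$

*For any fixed smooth compactly supported loading, fixed time interval and specimen of the same law, the space-time $L^2$ error of the predicted displacement obeys the same bound.*

The proofs are in Appendices B and C.

## 4 Application to the Disordered Bar

In the first metamaterial experiment of [1], layers of moduli $E_1\ne E_2$ alternate. Their lengths are independent and uniform on $[(1-D)L,(1+D)L]$, with $0<D<1$. Take the stationary version of this bar, put $\varepsilon=L$, and let $b=(E_1-E_2)/(E_1+E_2)$. Then $S_0=b^2D^2/3$. For grid kernels,

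$$
\Psi_0=\tfrac34(1-x^2)_+,\qquad \Psi_1=\tfrac{15}{32}(1-x^2)_+(3-7x^2),\qquad K_0=\tfrac32,
$$

and the thresholds are $\beta_j=\frac13,\frac17,\frac1{11},\dots$. Formula (3) becomes

$$
\frac{m_0(\eta^\circ)}{\bar E}=\frac{1+o_P(1)}{1+b^2D^2L\ell^2/(2\delta^3)} .
$$

The critical horizon is therefore of order $(b^2D^2L\ell^2)^{1/3}$. It grows with the wavelength of the training data, so it is not a material length.

For $\beta>1/7$, the limiting operator is

$$
\mathcal L_{\eta^*}v(x)=\frac{3\bar E\theta}{2\delta^2}\Big[v(x+\delta)+v(x-\delta)-\frac1\delta\int_{-\delta}^{\delta}v(x+z)\,dz\Big].
$$

It amplifies a wave of length $\delta$ at the rate $(3\bar E\theta)^{1/2}/\delta$.

The loadings used in [1] vary on the scale of the horizon. That regime lies outside Assumption 2, so our results do not contradict those experiments. They describe what happens when the scales are separated further.

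## 5 Conclusion

In the regimes studied here, least-squares NOR on a disordered medium returns a filter for the microscopic fluctuations. It sees the material only through $\bar E$ and $S_0$, and it recovers $\bar E$ only above the horizon $\varepsilon^{p/(p+2)}$. A weak loss over stable kernels avoids both the bias and the instability. We have not treated a fixed horizon, the range $\beta\le1-2/p$, growing trial spaces for $p\ge2$, or elastic systems.

## Appendix A. Related Works

**Nonlocal homogenization and kernel learning.** For periodic media, a nonlocal wave model can be constructed from the first Bloch eigenvalue [4]. NOR was introduced in [2, 3]. Convergence rates for kernel estimators are proved in [1, 5, 6] for data generated by a nonlocal operator with additive noise. Our data come from the heterogeneous equation itself.

**Misspecified regression.** The shrinkage in (3) is a form of the attenuation bias of errors-in-variables regression [11]. The closest analogue we know is the bias of estimators for multiscale diffusions, found by Pavliotis and Stuart [12] and corrected by filtering in [13]. Homogenization fluctuations are treated as model error in an inverse problem in [14]. Theorem 6 adapts filtering and weak-form regression [15]. In one dimension, the profiles $\Psi_j$ for $V=\mathcal H$ are classical optimal smoothing kernels [16], and $\Psi_0$ is the Epanechnikov kernel.

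**Tools.** For $p\ge2$ we use the corrector theory of Gloria and Otto [7]. Parallel results are due to Armstrong, Kuusi and Mourrat [8]. Lemma B.2 is a standard two-scale estimate; see [9] for higher orders. The cumulant argument follows Brillinger's analysis of spectral estimates [17]. The likelihood comparison in Appendix C is modelled on Shepp's theorem on translates of product measures [18]. The nondegeneracy argument in Appendix D adapts one used for random conductances [10].

## Appendix B. Detailed Proofs for the Linear Estimators

Put $w=u-\bar u$, so that $y=\bar Ef_0+\partial_t^2w$. With $\rho$ as in Theorem 6, Assumption 2 gives

$$
\rho/\delta=o(\nu). \tag{B.1}
$$

All $o_P$ and $O_P$ bounds below are uniform over $\eta,\zeta\in V_\varepsilon$.

### B.1 Correctors

**Lemma B.1** ([7], Corollary 2 and Theorem 2). *Let $p\ge2$, and let $E$ be stationary, of finite range and cubic-symmetric in law. There are correctors $\phi_i$ and skew-symmetric matrix fields $\varsigma_i$, with stationary, centered, square-integrable gradients, such that*

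$$
E(e_i+\nabla\phi_i)=\bar Ee_i+\nabla\cdot\varsigma_i .
$$

*The quantity $\mathbb E\int_{B_1(x)}(|\phi|^2+|\varsigma|^2)$ is at most $C\log(2+|x|)$ if $p=2$, and at most $C$ if $p\ge3$.*

*Put $\Xi_i=(E-\bar E)(e_i+\nabla\phi_i)$. As $R\to\infty$, the field $R^{p/2}\Xi(R\,\cdot)$, tested against smooth compactly supported functions, converges jointly in law and with all moments to a centered Gaussian white noise with a constant covariance tensor $\mathcal Q$.*

The symmetry is used here only to make $\bar E$ scalar. We define

$$
S_0=\operatorname{tr}\mathcal Q/(p\bar E)^2. \tag{B.2}
$$

For $p=1$, take $\phi(x)=\int_0^x\xi$ and $\varsigma=0$, so that $\mathbb E\phi(x)^2\le C|x|$. In every dimension, the fields $\varepsilon\phi(\cdot/\varepsilon)$ and $\varepsilon\varsigma(\cdot/\varepsilon)$ are then $O_P(\rho)$ in $L^2$ of any bounded set.

Suppose that $\partial_t^2v-\nabla\cdot(E(\cdot/\varepsilon)\nabla v)=F+\nabla\cdot G$, and that $v,F,G$ vanish near $t=0$. Testing with $\partial_tv$ and integrating the $G$ term by parts in time gives

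$$
\sup_{t\le T}\|v(t)\|_{H^1}\le C\big(\|F\|+\|\partial_tG\|\big), \tag{B.3}
$$

where $C$ depends only on $E_\pm$ and $T$.

**Lemma B.2.** *Put $\mathbf r=\nabla w-(\nabla\phi_i)(\cdot/\varepsilon)\,\partial_i\bar u$. Then*

$$
\|w\|+\|\partial_t^2w\|+\|\mathbf r\|=O_P(\rho),\qquad \|\nabla\partial_t^2w\|\le C .
$$

*Proof.* Let $v=w-\varepsilon\phi_i(\cdot/\varepsilon)\partial_i\bar u$. By the skew-symmetry of $\varsigma_i$, it solves the equation above with

$$
F=-\varepsilon\phi_i(\cdot/\varepsilon)\,\partial_i\partial_t^2\bar u,\qquad
G=\varepsilon(E\phi_i-\varsigma_i)(\cdot/\varepsilon)\,\nabla\partial_i\bar u .
$$

The function $\bar u$ is smooth and has bounded support for $t\le T$. Hence (B.3) bounds $w$ and $\mathbf r$. Replacing $g$ by $\partial_t^2g$ bounds $\partial_t^2w$. Finally, apply (B.3) to $\partial_t^2u$ itself. ∎

### B.2 The Fluctuating Part of the Regressors

**Lemma B.3.** *Under Assumptions 1–3:*

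*(i) With probability tending to one, $c\nu\|\eta\|_{\mathcal H}\le\|\mathcal L_\eta w\|\le C\nu\|\eta\|_{\mathcal H}$ for all $\eta\in V_\varepsilon$.*

*(ii) If deterministic $\eta^\varepsilon\in V_\varepsilon$ converge in $\mathcal H$, then*

$$
\langle\mathcal L_{\eta^\varepsilon}w,\mathcal L_\zeta w\rangle=\kappa\nu^2(\eta^\varepsilon,\zeta)_{\mathcal H}+o_P(\nu^2)\|\zeta\|_{\mathcal H}.
$$

*(iii) One has $\langle\mathcal L_\zeta w,\partial_t^2w\rangle=o_P(1)\|\zeta\|_{\mathcal H}$.*

*Proof.* We have $\mathcal L_\eta w=\delta^{-1}(\partial_j\eta)_\delta*\partial_jw$. By Young's inequality and (B.1), the remainder $\mathbf r$ contributes $o_P(\nu)\|\eta\|_{\mathcal H}$. In (i) and (ii) we may therefore replace $\nabla w$ by

$$
Z=(\nabla\phi_i)(\cdot/\varepsilon)\,\partial_i\bar u .
$$

For (iii), integration by parts and Lemma B.2 reduce the claim to

$$
\|\zeta_\delta*\nabla w\|=o_P(1)\|\zeta\|_{\mathcal H}. \tag{B.4}
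$$

**The case $p=1$.** Put $\Gamma(x,x')=\int_0^T\partial_x\bar u(x,t)\,\partial_x\bar u(x',t)\,dt$ and

$$
I(k)=\frac1\varepsilon\iint_{|x-x'|\le2\delta}\cos\big(k(x-x')\big)\,\Gamma(x,x')\,\xi(x/\varepsilon)\,\xi(x'/\varepsilon)\,dx\,dx' .
$$

For $v,h\in L^2(-1,1)$, the cross-correlation of $v_\delta$ and $h_\delta$ is supported in $[-2\delta,2\delta]$. Inserting its Fourier representation gives

$$
\langle v_\delta*Z,h_\delta*Z\rangle=\frac{\varepsilon}{2\pi\delta}\int\hat v(q)\,\overline{\hat h(q)}\,I(q/\delta)\,dq. \tag{B.5}
$$

We claim that

$$
\sup_{|k|\le\varepsilon^{-3}}\big|I(k)-\|\partial_x\bar u\|^2S(\varepsilon k)\big|=o_P(1). \tag{B.6}
$$

Substitute $x=x'+\varepsilon z$. Since the covariance is integrable and $\delta/\varepsilon\to\infty$, we get $\mathbb EI(k)-\|\partial_x\bar u\|^2S(\varepsilon k)\to0$ uniformly in $k$.

To bound the fluctuations, use the product formula for cumulants [17, Theorem 2.3.2]. It writes the $r$th cumulant of $I(k)$ as a sum over partitions of the $2r$ points $x_1,x_1',\dots,x_r,x_r'$. Each block contributes a joint cumulant of $\xi$. Only partitions whose blocks are connected by the pairs $(x_l,x_l')$ occur. Singleton blocks vanish, so the number $m$ of blocks is at most $r$.

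Choose a spanning tree of the blocks, and integrate from the leaves to the root. A block of size $j$ contributes at most $C\varepsilon^{j-1}\delta$, because one of its points lies within $2\delta$ of a point of its parent. The root contributes at most $C\varepsilon^{j-1}$, because $\Gamma$ has bounded support. For $r\ge2$, the cumulant is therefore at most

$$
C_r\max_{m\le r}\varepsilon^{-r}\varepsilon^{2r-m}\delta^{m-1}\le C_r\delta^{r-1}\le C_r\delta^{r/2}.
$$

Hence $\mathbb E|I(k)-\mathbb EI(k)|^r\le C_r\delta^{r/2}$ for even $r$. Deterministically, $|I|+|I'|\le C/\varepsilon$. A union bound on a net of spacing $\varepsilon^2$, with $r>10/\beta$, now proves (B.6).

Next, for $\eta\in V_\varepsilon$, $v\in\{\eta,\eta'\}$ and $Q\ge1$, we have

$$
\int_{|q|>Q}|\hat v|^2\le\frac{C\delta}{\varepsilon Q}\,\|\eta\|_{\mathcal H}^2 . \tag{B.7}
$$

It suffices to check this for $v=\eta'$. For fixed features, $|\hat v(q)|\le C\|\eta\|_{\mathcal H}/|q|$. For grid kernels, $|\hat v(q)|^2$ equals $\sin^2(q/2d)/(q/2d)^2$ times a $2\pi d$-periodic function whose integral over a period is $2\pi\|\eta\|_{\mathcal H}^2$. Summing over periods gives the bound $C(d/Q)\|\eta\|_{\mathcal H}^2$, and $d\le C\delta/\varepsilon$.

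Let $v\in\{\eta,\eta'\}$ and $h\in\{\zeta,\zeta'\}$. Use (B.6) for $|q|\le\delta\varepsilon^{-3}$. Beyond this range, use (B.7) and $|I|\le C/\varepsilon$. We may thus replace $I(q/\delta)$ by $\|\partial_x\bar u\|^2S(\varepsilon q/\delta)$ in (B.5), changing the integral by $o_P(1)\|\eta\|_{\mathcal H}\|\zeta\|_{\mathcal H}$.

The function $S$ is bounded, continuous and positive. Boundedness gives the upper bound in (i). It also gives $\|\zeta_\delta*Z\|=O_P((\varepsilon/\delta)^{1/2})\|\zeta\|_{\mathcal H}$, and hence (B.4). By (B.7), there is a fixed $\Lambda$ such that at least half of $\int|\widehat{\eta'}|^2$ comes from $|\varepsilon q/\delta|\le\Lambda$. On that set $S$ is bounded below, which gives the lower bound in (i). Finally,

$$
\big(S(\varepsilon q/\delta)-S_0\big)\,\widehat{(\eta^\varepsilon)'}\to0\quad\text{in }L^2
$$

by dominated convergence. This gives (ii).

**The case $p\ge2$.** Here (B.4) follows from $\|\zeta_\delta*\nabla w\|\le C\delta^{-1}\|w\|\,\|\zeta\|_{\mathcal H}$ and $\rho/\delta\to0$. Since $V$ is finite-dimensional, it remains to prove (ii) for fixed $\eta,\zeta$. Part (i) then follows.

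In the integral defining $\delta^{-1}(\partial_j\eta)_\delta*Z_j$ at $x$, replace $\partial_i\bar u$ by its value at $x$. After an integration by parts, the error is at most $C\delta^{-1}$ times the average of $\varepsilon|\phi(\cdot/\varepsilon)|$ over $B_\delta(x)$. It has bounded support, so its norm is $O_P(\rho/\delta)=o_P(\nu)$. The main term equals $\nu\,W_i^\eta(x/\delta)\,\partial_i\bar u(x,t)$, where

$$
W_i^\eta(z)=R^{p/2}\int\nabla\eta(z-z')\cdot(\nabla\phi_i)(Rz')\,dz',\qquad R=\delta/\varepsilon\to\infty .
$$

The flux $E(e_i+\nabla\phi_i)$ is divergence-free, so $\nabla\phi_i$ can be replaced here by $-\Xi_i/\bar E$. By Lemma B.1, the stationary fields $W$ have bounded moments. Their finite-dimensional laws and moments converge to those of a Gaussian field with range of dependence $2$.

For radial profiles, $\int\partial_k\eta\,\partial_l\zeta=\mathbf 1_{k=l}(\eta,\zeta)_{\mathcal H}/p$. Together with cubic symmetry, this shows that the mean of

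$$
Y=W_i^\eta W_j^\zeta-S_0\mathbf 1_{i=j}(\eta,\zeta)_{\mathcal H}
$$

tends to zero. By dominated convergence, the average of $Y$ over a cube of fixed side $\Lambda$ has a limiting second moment of at most $C\Lambda^{-p}$. Tile the support of $\bar u$ by cubes of side $\Lambda\delta$. Stationarity and the smoothness of $\bar u$ give

$$
\limsup\ \mathbb E\Big|\iint Y(x/\delta)\,\partial_i\bar u\,\partial_j\bar u\,dx\,dt\Big|\le C\Lambda^{-p/2}.
$$

Letting $\Lambda\to\infty$ proves (ii). ∎

### B.3 Proof of Theorem 1

Put $a=\min(1,\nu^{-2})$ and $\nu_1=\min(1,\nu)$, so that $\nu_1^2=\nu^2a$.

**Step 1: Separating the moments from the fluctuations.** Define

$$
\mathcal T\eta=\sum_{j\le n}\delta^{2j}m_j(\eta)f_j,\qquad \mathcal N\eta=\mathcal L_\eta u-\mathcal T\eta .
$$

Taylor's formula for $\hat\eta$ gives

$$
\|\mathcal N\eta-\mathcal L_\eta w\|\le C\delta^{2n+2}\|\eta\|_{\mathcal H}=o(\nu_1)\|\eta\|_{\mathcal H}.
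$$

Hence Lemma B.3(i) and (ii) also hold with $\mathcal N\eta$ in place of $\mathcal L_\eta w$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{f_0,\dots,f_n\}$. Since $\langle\mathcal L_\eta w,f_j\rangle=\langle\eta_\delta*w,\Delta f_j\rangle=O_P(\rho)\|\eta\|_{\mathcal H}$,

$$
\|\Pi\mathcal N\eta\|=o_P(\nu_1)\|\eta\|_{\mathcal H}. \tag{B.8}
$$

Consequently, with probability tending to one,

$$
\|\mathcal L_\eta u\|^2\asymp\|\eta\|_*^2:=\|\mathcal T\eta\|^2+\nu^2\|\eta\|_{\mathcal H}^2\quad\text{on }V_\varepsilon . \tag{B.9}
$$

This proves the existence and uniqueness of $\eta^\circ$.

**Step 2: The deterministic problem.** Let $\bar\eta$ minimize

$$
\bar{\mathcal J}(\eta)=\|\mathcal T\eta-\bar Ef_0\|^2+\kappa\nu^2\|\eta\|_{\mathcal H}^2
$$

over $V_\varepsilon$. It has the least norm among the elements of $V_\varepsilon$ that share its moments $m_0,\dots,m_n$. Such elements form the span of the Riesz representers of these moments, and they depend linearly on the moments.

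The representers in $V_\varepsilon$ are the orthogonal projections of those in $V$, and converge to them. Thus the analogues $\Psi_j^\varepsilon,K_j^\varepsilon$ in $V_\varepsilon$ converge to $\Psi_j,K_j$. We claim that

$$
\|\bar\eta-\eta^*\|_{\mathcal H}=o(a). \tag{B.10}
$$

For $n=0$, direct minimization gives $\bar\eta=\bar EA_0(A_0+\kappa K_0^\varepsilon\nu^2)^{-1}\Psi_0^\varepsilon$, which proves the claim.

For $n\ge1$, we have $\nu\delta^{-2j}\to0$ when $j<n$, and $\nu\delta^{-2n}\to\tau\in[0,\infty)$. Use the coordinates

$$
\alpha_j=\nu^{-1}\delta^{2j}(m_j-\bar E\mathbf 1_{j=0})
$$

on the span of the representers. The quadratic function $\bar{\mathcal J}/\nu^2$ converges coefficientwise to

$$
\Big\|\sum_{j\le n}\alpha_jf_j\Big\|^2+\kappa\bar E^2\|\Psi_{n-1}\|_{\mathcal H}^2+\kappa K_n\big(\tau\alpha_n-\bar E\,m_n(\Psi_{n-1})\big)^2 .
$$

Here we used that $\Psi_{n-1}$ is orthogonal to the common kernel of $m_0,\dots,m_{n-1}$ in $V$. The limit is strictly convex, so the minimizers converge.

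Minimizing over $\alpha_0,\dots,\alpha_{n-1}$ turns the first term into $A_n\alpha_n^2$. Minimizing over $\alpha_n$ then gives

$$
\lim m_n(\bar\eta)=\tau\alpha_n=\frac{\kappa K_n\tau^2}{A_n+\kappa K_n\tau^2}\,\bar E\,m_n(\Psi_{n-1}).
$$

The lower moments tend to $\bar E,0,\dots,0$. These are also the limiting moments of $\eta^*$, which proves (B.10).

In all cases $\eta^*/a$, and hence $\bar\eta/a$, has a nonzero limit in $\mathcal H$. Put $\chi=\mathcal T\bar\eta-\bar Ef_0$. Comparing $\bar\eta$ with $0$ and with $\bar E\Psi_n^\varepsilon$ gives $\|\chi\|\le C\nu_1$.

**Step 3: Comparing the two problems.** The normal equation for $\bar\eta$ is $\langle\chi,\mathcal T\zeta\rangle=-\kappa\nu^2(\bar\eta,\zeta)_{\mathcal H}$. Since $\mathcal L_{\bar\eta}u-y=\chi+\mathcal N\bar\eta-\partial_t^2w$,

$$
\begin{aligned}
\langle\mathcal L_{\bar\eta}u-y,\mathcal L_\zeta u\rangle
={}&\big[\langle\mathcal N\bar\eta,\mathcal N\zeta\rangle-\kappa\nu^2(\bar\eta,\zeta)_{\mathcal H}\big]+\langle\chi,\Pi\mathcal N\zeta\rangle\\
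&+\langle\Pi\mathcal N\bar\eta,\mathcal T\zeta\rangle-\langle\partial_t^2w,\mathcal L_\zeta u\rangle .
\end{aligned}\tag{B.11}
$$

Each of the four terms is $o_P(\nu a)\|\zeta\|_*$:

- The first is $o_P(\nu^2a)\|\zeta\|_{\mathcal H}$, by Lemma B.3(ii) applied to $\bar\eta/a$.
- The second is $o_P(\nu_1^2)\|\zeta\|_{\mathcal H}$, by (B.8).
- The third is $o_P(\nu a)\|\mathcal T\zeta\|$, again by (B.8).
- If $\nu$ is bounded, the fourth is controlled by $\|\partial_t^2w\|=o_P(\nu)$ and (B.9). If $\nu\to\infty$, it is $o_P(1)\|\zeta\|_{\mathcal H}$ by Lemmas B.2 and B.3(iii), and $\nu^2a=1$.

Take $\zeta=\bar\eta-\eta^\circ$. By the normal equation for $\eta^\circ$, the left side of (B.11) equals $\|\mathcal L_\zeta u\|^2$. Therefore

$$
\|\eta^\circ-\bar\eta\|_*=o_P(\nu a). \tag{B.12}
$$

Together with (B.10), this proves (a). Applying $m_0$ gives (b), since $\nu\to0$ whenever $n\ge1$.

**Step 4: Proof of (c).** If $\mathcal J(\eta)\le\mathcal J(0)$, then $\|\mathcal L_\eta u\|^2\le2\langle\mathcal L_\eta u,y\rangle$. By (B.8) and Lemmas B.2 and B.3(iii), the right side is $O_P(1)\|\eta\|_{\mathcal H}$. Thus (B.9) gives $\|\eta\|_{\mathcal H}=O_P(\nu^{-2})$.

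For integrable kernels, fix a radial probability density $\psi\in C_c^\infty(B_{1/2})$. The profiles $\psi*\eta$ form a finite-dimensional space of smooth functions, to which (B.9) applies with horizon $2\delta$. Its proof did not use the independence of the moments. Hence, with probability tending to one,

$$
c\nu|m_0(\eta)|=c\nu|m_0(\psi*\eta)|\le\|\psi_\delta*\mathcal L_\eta u\|\le\|\mathcal L_\eta u\|\le2\|y\|\le C. \qquad∎
$$

### B.4 Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* Repeat Steps 1–3 on the constrained affine space, with test profiles satisfying $m_0=m_1=0$.

If $\beta>\beta_2$, define $\mathcal T$ with $n=1$. Then $\bar\eta=\bar E\Psi_1^\varepsilon$, $\chi=0$ and $\mathcal T\zeta=0$. Only the first and last terms of (B.11) remain, and both are $o_P(\nu^2)\|\zeta\|_{\mathcal H}$. Thus $\|\eta^\circ-\bar\eta\|_{\mathcal H}=o_P(1)$.

If $\beta\le\beta_2$, the only change is that $\alpha_0=\alpha_1=0$ in Step 2. ∎

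*Proof of Corollary 3.* Suppose that $\Psi\in\mathcal P$ satisfies $\hat\Psi\ge0$. Since $\Psi$ is smooth near the origin,

$$
\int|q|^{2j}\hat\Psi(q)e^{-t|q|^2}dq=(2\pi)^p\,\big((-\Delta)^je^{t\Delta}\Psi\big)(0)
$$

stays bounded as $t\downarrow0$. By monotone convergence, all moments of $\hat\Psi$ are finite, so $\Psi\in C^\infty(\mathbb R^p)$. The polynomial $\Psi|_{B_1}$ then vanishes to infinite order on the unit sphere, and $\Psi=0$.

By compactness, $\inf\hat\Psi\le-c$ for all unit vectors $\Psi\in\mathcal P$. Also $\|\hat\zeta\|_\infty\le C\|\zeta\|_{\mathcal H}$. For small $\tau_0$, the projection onto $V$ of any nonzero element of $\mathcal P$ therefore has a Fourier transform that is negative at some $q_0\ne0$.

Since $-\Delta(1-|x|^{2j+2})=(2j+2)(2j+p)|x|^{2j}$, the Riesz representers of the moments in $V$ are projections of elements of $\mathcal P$. So is the nonzero limit of $\eta^\circ/a$ in Theorem 1, or of $\eta^\circ$ in Theorem 2. Hence $\widehat{\eta^\circ}(q_0)\le-ca$ with probability tending to one. The wave vector $q_0/\delta$ then grows at a rate of at least $c\sqrt a/\delta$, which is the stated bound. ∎

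*Proof of Corollary 4.* Put $\tilde\eta_h=\bar\eta_h$ if $n=0$, and $\tilde\eta_h=\bar E_h\Psi_n^\varepsilon$ if $n\ge1$. This family has rank one. If $n\ge1$, then $\tau=0$ and all $\alpha_j\to0$ in Step 2, so $\|\tilde\eta_h-\bar\eta_h\|_*=o(\nu)$.

For each task, the excess loss is

$$
\mathcal J_h(\eta)-\mathcal J_h(\eta_h^\circ)=\|\mathcal L_{\eta-\eta_h^\circ}u_h\|^2 .
$$

By (B.9) and (B.12), the total excess loss of $(\tilde\eta_h)$ is $o_P(\nu^2a^2)$. The minimizing family does at least as well. Hence $\|\eta_h-\eta_h^\circ\|_{\mathcal H}=o_P(a)$, and Theorem 1(a) applies. ∎

### B.5 Proof of Theorem 6

The operators $(1-\Delta)^{-1}\mathcal L_\eta$ are bounded on $L^2$, uniformly in $\delta$ and in $\eta\in\mathcal K$. Lemma B.2 and Taylor's formula give, uniformly on $\mathcal K$,

$$
(1-\Delta)^{-1}(\mathcal L_\eta u-y)=\sum_{j\le N}\delta^{2j}\big(m_j(\eta)-\bar E\mathbf 1_{j=0}\big)(1-\Delta)^{-1}f_j+O_P(\rho+\delta^{2N+2}).
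$$

The sum vanishes for $\eta^+$, and the functions $(1-\Delta)^{-1}f_j$ are linearly independent. For $\eta^{\rm w}$, every coefficient in the sum is therefore $O_P(\rho+\delta^{2N+2})$. The coefficient with $j=0$ gives the first claim.

Let $\bar u'$ be the homogenized solution for the new loading. Taylor's formula now gives the same bound for $(\mathcal L_{\eta^{\rm w}}-\bar E\Delta)\bar u'$ in $L^2$. Since $-\mathcal L_{\eta^{\rm w}}\ge0$, Duhamel's formula transfers the bound to the difference between $\bar u'$ and the predicted solution. Lemma B.2, applied to the new specimen and loading, completes the proof. ∎

## Appendix C. Detailed Proof of the Nonlinear Threshold

**Lemma C.1.** *Let $p=1$. Let $u,\tilde u$ be the responses to $g$ of two arbitrary measurable moduli $E,\tilde E$ with values in $[E_-,E_+]$. Write $\sigma=E\partial_xu$ and $\tilde\sigma=\tilde E\partial_x\tilde u$ for the stresses, and put $\psi(x)=\int_0^x(1/E-1/\tilde E)$. Then*

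$$
\|\partial_x\sigma\|_\infty\le C,\qquad \|\sigma-\tilde\sigma\|_\infty+\|y-\tilde y\|_\infty\le C\sup_{|x|\le C}|\psi(x)|,
$$

*where $C$ depends only on $g$, $T$ and $E_\pm$.*

*Proof.* By finite propagation speed, the solutions are supported in a fixed interval. By (B.3), all their time derivatives are bounded in $H^1\subset L^\infty$. The same is true of $\partial_x\sigma=y$ and of $\sigma$, and likewise for $\tilde\sigma$.

The function $v=u-\tilde u-\psi\tilde\sigma$ satisfies

$$
E\partial_xv=\sigma-\tilde\sigma-E\psi\,\partial_x\tilde\sigma,\qquad
\partial_t^2v-\partial_x(E\partial_xv)=-\psi\,\partial_t^2\tilde\sigma+\partial_x(E\psi\,\partial_x\tilde\sigma).
$$

By (B.3), both $v$ and $\partial_t^2v$ are $O(\sup|\psi|)$ in $H^1$, uniformly in time. This bounds $\sigma-\tilde\sigma$ in $L^2$. It also bounds its derivative $y-\tilde y=\partial_t^2v+\psi\,\partial_t^2\tilde\sigma$ in $L^2\cap L^\infty$. ∎

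*Proof of Theorem 5.* Apply the lemma to $E(\cdot/\varepsilon)$ and $\bar E$, and put $\bar\sigma=\bar E\partial_x\bar u$. Doob's inequality gives

$$
\mathbb E\big(\|\sigma-\bar\sigma\|_\infty^2+\|y-\bar y\|_\infty^2\big)\le C\varepsilon. \tag{C.1}
$$

In particular, $\mathcal R(0)\to\|\bar y\|^2$.

**Step 1: The case $\beta<1/3$.** Use the rule

$$
\Phi=\frac{\bar E}{\delta^2}\big(u(x_i+\delta)-2u(x_i)+u(x_i-\delta)\big)
=\frac1{\delta^2}\Big(\int_{x_i}^{x_i+\delta}-\int_{x_i-\delta}^{x_i}\Big)\big(1+\xi(z/\varepsilon)\big)\sigma\,dz, \tag{C.2}
$$

where $\xi=\bar E/E-1$. Replacing $\sigma$ by $\bar\sigma$ costs $O(\varepsilon^{1/2}/\delta)$ in $L^2(\mathbb P)$. The term containing $\xi$ is then centered, with variance $O(\varepsilon/\delta^3)$. The remaining term is $\bar y+O(\delta^2)$. Hence $\mathcal R(\Phi)\to0$.

**Step 2: The strains in one window.** Let $\beta>1/3$, so that $d\delta^2\to0$. Fix $(x,t)$ with $\bar\sigma(x,t)\ne0$, and put $i=\lfloor x/\varepsilon\rfloor$. Condition on all grains except $X=(X_{i-d},\dots,X_{i+d-1})$.

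Let $\sigma_*$ be the stress at $(x_i,t)$ when these $2d$ variables are all set to $z_-$. Let $\sigma_j(X)$ be the mean stress in grain $j$ at time $t$. By Lemma C.1, for grains in the window,

$$
|\sigma_j-\sigma_*|\le C\delta,\qquad|\sigma_{j+1}-\sigma_j|\le C\varepsilon,\qquad|\sigma_j(X)-\sigma_j(X')|\le C\varepsilon\|X-X'\|_{l^1}.
$$

By (C.1), we may restrict to conditionings with $|\sigma_*|\ge|\bar\sigma(x,t)|/2$. Then $G_j=\log(\sigma_j/\sigma_*)$ satisfies $|G_j|\le C\delta$ and the last two bounds above. Moreover,

$$
s_j=\sigma_*\exp\big(X_j+G_j(X)\big).
$$

The map $G$ is $C\delta$-Lipschitz on the cube $[z_-,z_+]^{2d}$, so $\Theta(X)=X+G(X)$ is bi-Lipschitz onto its image. The entries of $\nabla G$ are $O(\varepsilon)$. Its trace and Frobenius norm are thus $O(\delta)$, and $\det\nabla\Theta=1+O(\delta)$ almost everywhere.

**Step 3: Comparing the laws.** By a change of variables, the total variation distance between the laws of $\Theta(X)$ and $X$ is

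$$
\mathbb E\Big(1-\det\nabla\Theta\,\prod_j\frac{\mu(X_j+G_j)}{\mu(X_j)}\Big)_+ . \tag{C.3}
$$

Let $r_j$ be the distance from $X_j$ to $\{z_-,z_+\}$. The form of $\mu$ gives $\mathbb Er_j^{-2}<\infty$. Therefore $\delta^2\sum_jr_j^{-2}=o_P(1)$. In particular, with probability tending to one, $|G_j|\le r_j/2$ for all $j$. On that event, Taylor's formula gives

$$
\sum_j\log\frac{\mu(X_j+G_j)}{\mu(X_j)}=\sum_j(\log\mu)'(X_j)\,G_j+O\Big(\delta^2\sum_jr_j^{-2}\Big).
$$

The variables $(\log\mu)'(X_j)$ are independent, centered and square-integrable. Although $G$ depends on them, its supremum and its total variation in $j$ are deterministically $O(\delta)$. Summation by parts and Doob's inequality give

$$
\Big|\sum_j(\log\mu)'(X_j)\,G_j\Big|\le C\delta\max_k\Big|\sum_{j\le k}(\log\mu)'(X_j)\Big|=O_P(\delta\sqrt d)=o_P(1).
$$

Hence (C.3) tends to zero, uniformly over the retained conditionings. The conditional law of $(\sigma_*e^{X_j})_j$ is invariant under reversal. It follows that the laws of $\Phi(s)$ and $-\Phi(s)$ are at total variation distance $o(1)$, uniformly over all rules.

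**Step 4: The risk.** Write $\bar y=\bar y(x,t)$ and $h(z)=\min\{(z-\bar y)^2,2\bar y^2\}$. This function is bounded and satisfies $h(z)+h(-z)\ge2\bar y^2$. Step 3 gives $\liminf\mathbb Eh(\Phi(s))\ge\bar y^2$ for any sequence of rules. By (C.1) and the Lipschitz continuity of $h$,

$$
\liminf\ \mathbb E|\Phi(s)-y(x_i,t)|^2\ge\bar y(x,t)^2 .
$$

On the set $\{\bar\sigma=0\}$, we have $\bar y=\partial_x\bar\sigma=0$ almost everywhere. Fatou's lemma therefore gives $\liminf\mathcal R(\Phi)\ge\|\bar y\|^2$. The zero rule attains this value in the limit. ∎

For the periodic claim in Remark 2, let $\delta$ be one period. Lemma C.1 gives $y=\bar y+O(\delta)$ uniformly. By periodicity, (C.2) equals

$$
\delta^{-2}\int_{x_i-\delta}^{x_i}\big(1+\xi(z/\varepsilon)\big)\big(\sigma(z+\delta)-\sigma(z)\big)\,dz=\bar y(x_i,t)+O(\delta).
$$

## Appendix D. Media Satisfying Assumption 1

**The layered bar.** The layer lengths in Section 4 are bounded and have a density. The stationary alternating renewal process is therefore exponentially mixing [19, Chapter VII]. Splitting a set of points at its largest gap shows that each cumulant of the bounded field $\xi$ decays exponentially in the diameter of the set.

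The field $\xi$ alternates between $\pm b$, and its jumps have unit intensity. Let $\varphi$ be the characteristic function of a rescaled layer length. Summing the correlations of the jumps gives, for $k\ne0$,

$$
S(k)=\frac{4b^2}{k^2}\Big(1+2\operatorname{Re}\sum_{j\ge1}(-\varphi(k))^j\Big)=\frac{4b^2}{k^2}\,\frac{1-|\varphi(k)|^2}{|1+\varphi(k)|^2}>0 .
$$

Letting $k\to0$ gives $S_0=b^2D^2/3$.

**Poisson inclusions.** Let $p\ge2$. Put $E=E_2$ on the union of the balls of radius $1/2$ centered at the points of a Poisson process of intensity $\lambda>0$. Put $E=E_1>E_2$ elsewhere. Only $S_0>0$ needs proof.

Let $\zeta=\zeta_0(\cdot/R)$ for a nonzero radial $\zeta_0\in C_c^\infty(B_1)$, and put $U=\int\nabla\zeta\cdot\nabla\phi_1$. As in Lemma B.3, $\operatorname{Var}U/\|\nabla\zeta\|_{L^2}^2\to S_0$ when $R\to\infty$. A prime will denote the medium with one additional ball at $z$. Keeping only the first term of the Poisson chaos expansion [20] gives

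$$
\operatorname{Var}U\ge\lambda\int\big(\mathbb E[U'-U]\big)^2dz .
$$

The difference $h=\phi_1'-\phi_1$ is the finite-energy solution of

$$
\nabla\cdot E'\nabla h=\nabla\cdot(E-E')(e_1+\nabla\phi_1),
$$

as one sees by adding a vanishing zeroth-order term to the corrector equations. Let $v$ be the finite-energy solution of $\nabla\cdot E\nabla v=\Delta\zeta$. Testing the two equations against each other gives

$$
U'-U=\int(E-E')(e_1+\nabla\phi_1')\cdot\nabla v .
$$

The static version of the proof of Lemma B.2 gives $\nabla v=(e_i+\nabla\phi_i)\partial_i\zeta/\bar E$, up to an error $o(\|\nabla\zeta\|_{L^2})$ in $L^2(\mathbb P\otimes dx)$. The energy estimate for $h$ gives $\mathbb E\int_{B_{1/2}(z)}|e_1+\nabla\phi_1'|^2\le C$. By Cauchy–Schwarz and stationarity,

$$
\mathbb E[U'-U]=\mathbf c\cdot\nabla\zeta(z)/\bar E
$$

up to an error $o(\|\nabla\zeta\|_{L^2})$ in $L^2(dz)$, where $\mathbf c_i=\mathbb E\int(E-E')(e_1+\nabla\phi_1')\cdot(e_i+\nabla\phi_i)$. Testing the equation for $h$ with $h$ gives

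$$
\mathbf c_1=\mathbb E\int(E-E')|e_1+\nabla\phi_1|^2+\mathbb E\int E'|\nabla h|^2 .
$$

If $\mathbf c_1=0$, then $e_1+\nabla\phi_1$ vanishes almost everywhere outside the inclusions. This forces $\bar E=E_2$, contradicting $\bar E\ge1/\mathbb E[1/E]>E_2$. Hence $S_0\ge\lambda|\mathbf c|^2/(p\bar E^2)>0$.
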